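# More bags can hurt: the exact error of hold-out tuned ridge regression on distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean embedding ridge regression learns a real response from $l$ distributions, each seen through a bag of $N$ points. Existing guarantees prescribe the regularization parameter, whereas in practice it is chosen on held-out bags. We determine, up to constants, the worst-case excess risk of the hold-out procedure over the well-specified class $\mathcal P(b,c)$, for smooth radial outer kernels. The search grid is dyadic, and its smallest value satisfies $(\log l)/l\ll\lambda_0\le l^{-bc/(bc+1)}$. The rate is
$$l^{-\frac{bc}{bc+1}}+\frac1N+\frac1{N^2\sqrt{\lambda_0}}\quad\text{(Gaussian)},\qquad l^{-\frac{bc}{bc+1}}+\frac1N+\frac1{N^3\lambda_0}\quad\text{(the others)},$$
provided the last term is at most 1. The lower bound holds for the linear embedding kernel on a Hilbert ball and, when $b<5/2$, for the Gaussian embedding kernel on $\mathbb R$. With $l=N^a$ and $\lambda_0\asymp(\log^2l)/l$, the procedure is consistent on all such problems if and only if $a\le4$ (Gaussian) or $a\le3$ (the others). Beyond that point its excess risk is unbounded on a single noise-free problem on the Hilbert ball.

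## 1 INTRODUCTION

In distribution regression, $l$ pairs $(x_i,y_i)$ are drawn independently, and each input $x_i$ is a probability measure observed only through $N$ samples. Szabó, Gretton, Póczos and Sriperumbudur [1] analysed mean embedding ridge regression (MERR) for this task. For Lipschitz feature maps and the prior class $\mathcal P(b,c)$ of [2], they bounded its excess risk by a multiple of
$$\frac{\log l}{N\lambda^3}+\lambda^c+\frac1{l^2\lambda}+\frac1{l\lambda^{1/b}},\tag{1}$$
and asked for lower bounds and optimal rates.

The first term of (1) warns that a small $\lambda$ may be dangerous, however many bags there are. The experiments in [1] leave the choice of $\lambda$ to a validation set. This suggests two goals:

1. finding the true size of the first term when $\lambda$ is small;
2. deciding whether validation protects against it.

Both come down to one question:

> How well does MERR learn when $\lambda$ is chosen on held-out bags?

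**Review of earlier work:** With observed inputs, the minimax rate over $\mathcal P(b,c)$ is $l^{-bc/(bc+1)}$ [2], and hold-out validation is a standard route to adaptation [3]. In the two-stage problem, MERR attains this rate with bags of size $l^{b(c+1)/(bc+1)}\log l$ [4]. The analysis was sharpened in [5], and the exponent was lowered for the Gaussian outer kernel in [6]. Recent extensions cover support vector machines [7] and random features [8]. These two-stage results are upper bounds for a prescribed $\lambda$. They do not show whether the deterioration at small $\lambda$ is real.

Three ideas from elsewhere enter our argument. In errors-in-variables regression, it is well known that noise attenuates slopes and that ordinary cross-validation is not directly applicable [9]. El Karoui [10] showed that high-dimensional noise acts on a radial kernel by shifting squared distances, and that the Gaussian kernel responds in a special way. One of our examples adapts the perturbed uniform distributions and collision statistics of uniformity testing [11].

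Our **contribution** is a pair of matching upper and lower bounds for hold-out tuned MERR, for well-specified problems, smooth radial kernels and the grids described in Section 3. When the grid reaches almost $1/l$, the worst-case learning curve in $l$ falls, levels off at $1/N$, and rises again beyond $l\approx N^2$.

The reason is that the spread of a bag can carry information about its label. Validation rewards a predictor for using this information. A true embedding has no sampling spread, so the predictor must then extrapolate far outside its training range.

## 2 THE DISTRIBUTION REGRESSION PROBLEM

**Notation:** Let $k$ be a kernel on $\mathcal X$ with RKHS $H$. A distribution $x$ has embedding $\mu_x=\mathbb E_{u\sim x}k(\cdot,u)$. A bag $u_1,\dots,u_N$ has embedding $\hat\mu=\frac1N\sum_nk(\cdot,u_n)$. The outer kernel $K$ on $H$ has RKHS $\mathcal H$, norm $\|\cdot\|$ and feature map $\Psi(\mu)=K(\cdot,\mu)$.

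A *problem* is a law of $(x,y)$. Given $(x,y)$, the bag is i.i.d. from $x$. Put
$$\mathcal E[f]=\mathbb E(f(\mu_x)-y)^2,\qquad \|f\|_\rho^2=\mathbb Ef(\mu_x)^2=\langle f,Tf\rangle,$$
$$\mathcal E_N[f]=\mathbb E(f(\hat\mu)-y)^2,\qquad \|f\|_N^2=\mathbb Ef(\hat\mu)^2=\langle f,T_Nf\rangle .$$

**Hold-out tuned MERR:** From $l$ training bags compute
$$f^\lambda=\arg\min_{f\in\mathcal H}\frac1l\sum_{i=1}^l(f(\hat\mu_i)-y_i)^2+\lambda\|f\|^2,\qquad\lambda\in\Lambda=\{1,\tfrac12,\tfrac14,\dots,\lambda_0\}.$$
Return the candidate $\hat f=f^{\hat\lambda}$ with the smallest squared error on $l$ independent validation bags of size $N$. As in [1], performance is measured by the excess risk $\mathcal E[\hat f]-\mathcal E[f_{\mathcal H}]$, where $f_{\mathcal H}$ minimizes $\mathcal E$ over $\mathcal H$.

**Remarks:**

1. Limits are taken as $N\to\infty$, with $l\to\infty$ and $\lambda_0$ depending on $N$.
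2. The letter $C$ denotes constants that depend only on $K$ and the parameters of the class. The notation $O_P$ is uniform over the class and over $(\mathcal X,k)$.

## 3 ASSUMPTIONS

- $\mathcal X$ is a separable topological space, $k$ is continuous, $k(u,u)\le1$, and $|y|\le1$.
- $K$ is *smooth radial*: $K(\mu,\mu')=\kappa(\|\mu-\mu'\|_H^2)$ with $\kappa(r)=\int e^{-\tau r}\,d\nu(\tau)$. Here $\nu\neq0$ is a finite measure on $(0,\infty)$ with finite moments of all positive orders.
- The problem lies in $\mathcal P(b,c)$, with $b>1$ and $c\in[1,2]$. That is, $\mathbb E[y|x]=f_{\mathcal H}(\mu_x)$, where $f_{\mathcal H}=T^{(c-1)/2}g$ and $\|g\|^2\le R$, and the eigenvalues of $T$ satisfy $\alpha\le n^bt_n\le\beta$.
- The grid satisfies $l\lambda_0/\log l\to\infty$ and $\lambda_0\le l^{-bc/(bc+1)}$.

**Discussion of the assumptions:**

1. This is the well-specified case of the class used in [1]. For lower bounds we take $\alpha$ small enough and $\beta$ large enough in terms of $K$ and $b$.
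2. The Gaussian kernel of [12] corresponds to a point mass $\nu$. The Cauchy and inverse multiquadric kernels correspond to gamma densities. Thus all kernels with Hölder exponent $h=1$ in [1, Table 1] are covered.
3. The choice $\lambda_0\asymp(\log^2l)/l$ is admissible for every $b$ and $c$.

The lower bounds are proved for two fixed choices of $(\mathcal X,k)$:

- **(L)** The linear kernel on the closed unit ball of $\ell_2$, with any $b>1$.
- **(T)** Any continuous translation-invariant kernel on $\mathbb R^p$ that has $k(u,u)=1$ and vanishes at infinity, with $1<b<5/2$.

## 4 ERROR BOUNDS, CONSISTENCY, CONVERGENCE RATE

Let $\gamma=4$ if $K$ is Gaussian and $\gamma=3$ otherwise. Define
$$D=(N^2\lambda_0)^{-\frac1{\gamma-2}},\qquad r_0=l^{-\frac{bc}{bc+1}}+\frac1N,\qquad r=r_0+\frac DN .$$
The term $r_0$ bounds the error on bags. The factor $D$ measures how much an error can grow in passing from bags to true embeddings.

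**Main theorem (exact order of the excess risk).** *Under the assumptions of Section 3, let $\lambda_0\ge N^{-\gamma}$, or equivalently $D\le N$.*

1. *For every $(\mathcal X,k)$, we have $\mathcal E[\hat f]-\mathcal E[f_{\mathcal H}]=O_P(r)$.*
2. *In settings (L) and (T), for every large $N$ there is a problem in $\mathcal P(b,c)$ on which $\mathcal E[\hat f]-\mathcal E[f_{\mathcal H}]\ge r/C$ with probability at least $1/4$.*

Below the threshold $N^{-\gamma}$, the problem need not change with $N$.

**Theorem 2 (divergence on a single problem).** *Under the assumptions of Section 3, suppose that $\liminf\lambda_0N^\gamma=0$ and $l\le N^a$ for some $a$. In setting (L) there is a noise-free problem in $\mathcal P(b,c)$ on which $\mathcal E[\hat f]\to\infty$ in probability along a subsequence.*

Substitution gives the full picture in the $l=N^a$ scheme of [1].

**Consequence 1 (consistency and rate).** *Let $l\asymp N^a$ and $\lambda_0\asymp(\log^2l)/l$. The worst-case excess risk is given by Table 1. The procedure is consistent on all problems in $\mathcal P(b,c)$, on all domains, if and only if $a\le\gamma$.*

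| Number of bags | Gaussian $K$ ($\gamma=4$) | Other smooth radial $K$ ($\gamma=3$) |
|---|---|---|
| $a\le1+\frac1{bc}$ | $l^{-bc/(bc+1)}$ | $l^{-bc/(bc+1)}$ |
| $1+\frac1{bc}\le a\le2$ | $1/N$ | $1/N$ |
| $2<a\le\gamma$ | $\sqrt l/(N^2\log l)$ | $l/(N^3\log^2l)$ |
| $a>\gamma$ | unbounded | unbounded |

*Table 1: Worst-case excess risk of hold-out tuned MERR, up to constants.*

**Consequence 2 (test bags).** *Under the assumptions of Section 3 alone,*
$$\mathcal E_N[\hat f]-\mathcal E[f_{\mathcal H}]=O_P(r_0).$$
*In contrast, Theorem 2 remains true with $\mathcal E_{2N}[\hat f]$ in place of $\mathcal E[\hat f]$. So does the lower bound $D/(CN)$ of the main theorem when $D\to\infty$.*

**Note:**

1. The failure is invisible on test bags of size $N$ and appears once they are twice as large. It can be repaired by averaging $\hat f$ over bags of size $N$ drawn from the test distribution. By Jensen's inequality, that predictor has excess risk $O_P(r_0)$.
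2. The proofs also cover a prescribed $\lambda=\lambda_0\in[N^{-\gamma},1]$ with $l\lambda/\log l\to\infty$. They give the bound $O_P(\lambda^c+l^{-1}\lambda^{-1/b}+(1+D)/N)$. Thus the first term of (1) can be replaced by $(1+D)/N$. For $\lambda\le1/(CN)$, an error of this order does occur.
3. For the set kernel (linear $K$), the upper bound holds with $D=0$, because $\|f\|_\rho\le\|f\|_N$. Its bound has no rising branch.

**Proof of the main theorem:** We outline the steps here and give the details in the supplementary material.

- **Validation does not add regularization.** With high probability, $\hat f$ minimizes
$$J[f]=\mathcal E_N[f]+\lambda_0(1+\|f\|^2)$$
up to a factor 9 (Lemma 1).
- **Errors grow by a factor of at most order $1+D$** in passing from bags to distributions (Lemma 2). Only a part of size $1/N$ of the error on bags is subject to this growth.
- **The growth is attained.** We take two classes whose labels differ by about $N^{-1/2}$ and whose bags differ in spread by a relative amount of about $D^{-1/2}$. Every near-minimizer of $J$ must use the spread. Extrapolating to zero spread then costs $\sqrt{D/N}$ (Lemma 3).

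The exponents differ for the following reason. A non-Gaussian kernel can measure squared length at a dimension-free cost, by combining two bandwidths. The Gaussian kernel pays a Hilbert–Schmidt norm for it.

## 5 CONCLUSION

The blow-up of (1) at small $\lambda$ is real, although much milder than the bound suggests, and hold-out validation does not prevent it. We found its exact order for well-specified problems and smooth radial kernels, up to the point where consistency is lost.

The two-stage lower bounds concern MERR and are not minimax bounds over all estimators. We have not treated kernels with $h<1$ or grids reaching below $(\log l)/l$. The exact rate for a fixed translation-invariant $k$ remains open when $b\ge5/2$ or when the domain is compact.

## A SUPPLEMENTARY MATERIAL

### A.1 Proofs

#### A.1.1 Proof of basic properties of $\mathcal H$

A function in the RKHS of $K$ on a subset of $H$ extends to $H$ with the same norm, so we work on all of $H$. Fix a centre $m$ and an orthonormal basis. Expanding $e^{2\tau\langle z,z'\rangle}$ in a power series gives a feature map. By [13, Theorem 4.21], $\mathcal H$ therefore consists of the functions
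$$f(m+z)=\int e^{-\tau\|z\|^2}\sum_{\mathbf j}f_{\mathbf j}(\tau)z^{\mathbf j}\,d\nu,\qquad\|f\|^2=\min\int\sum_{\mathbf j}\frac{\mathbf j!\,f_{\mathbf j}(\tau)^2}{(2\tau)^{|\mathbf j|}}\,d\nu<\infty.\tag{2}$$
The sums run over multi-indices and the minimum over representations.

Reading off Taylor coefficients and applying Cauchy–Schwarz gives
$$\|\nabla^jf(m)\|_{\rm op}\le C_j\|f\|\quad(j\ge0).\tag{3}$$
If $\nu$ is concentrated at $\tau$, the quadratic coefficients also give
$$\|\nabla^2f(m)+2\tau f(m)I\|_{\rm HS}\le C\|f\|.\tag{4}$$

Let $\zeta_n=k(\cdot,u_n)-\mu_x$. Its covariance $\Sigma_x$ has trace at most 1. By (3),
$$\mathbb E\|\Psi(\hat\mu)-\Psi(\mu_x)\|^2\le C/N.\tag{5}$$
The third and fourth order Taylor terms of $f(\hat\mu)$ have expectation $O(\|f\|N^{-2})$, so
$$\mathbb E[f(\hat\mu)|x]=f(\mu_x)+\frac{\operatorname{tr}(\nabla^2f(\mu_x)\Sigma_x)}{2N}+O\Big(\frac{\|f\|}{N^2}\Big).\tag{6}$$
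Hence $\Gamma_x=\mathbb E[\Psi(\hat\mu)|x]-\Psi(\mu_x)$ has norm at most $C/N$. Jensen's inequality gives
$$\|f\|_\rho\le\|f\|_N+\big(\mathbb E_x\langle f,\Gamma_x\rangle^2\big)^{1/2}.\tag{7}$$

#### A.1.2 Proof that $\hat f$ nearly minimizes $J$

Let $\hat T=\frac1l\sum_i\Psi(\hat\mu_i)\otimes\Psi(\hat\mu_i)$.

**Lemma 1.** *With probability tending to 1, uniformly over problems, $T_N+\lambda\preceq2(\hat T+\lambda)$ for all $\lambda\ge\lambda_0$, and $J[\hat f]\le9\inf J$.*

*Proof.* We use the following form of [14, Theorem 7.7.1]. Let $Y$ be a sum of independent centred self-adjoint matrices of norm at most $u$, with $\mathbb EY^2\preceq V$. For $t\ge\|V\|^{1/2}+u/3$,
$$\mathbb P(\|Y\|\ge t)\le8\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+ut/3}\Big).$$
The bound extends to Hilbert–Schmidt operators by finite-rank compression.

Put $\xi=(\Psi(\hat\mu),y)\in\mathcal H\oplus\mathbb R$ and $\Omega=\mathbb E\,\xi\otimes\xi$. Then $\|\xi\|^2\le B:=\kappa(0)+1$. Apply the inequality to the summands
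$$(\Omega+\lambda_0)^{-1/2}(\xi_i\otimes\xi_i-\Omega)(\Omega+\lambda_0)^{-1/2}.$$
Take $u=B/\lambda_0$, $t=l/2$ and $V=lu[\Omega(\Omega+\lambda_0)^{-1}+\Pi]$, where $\Pi$ is any rank-one projection. Except with probability $8(1+B/\lambda_0)e^{-l\lambda_0/(20B)}\to0$, the empirical operator satisfies
$$\tfrac12(\Omega+\lambda_0)\preceq\hat\Omega+\lambda_0\preceq\tfrac32(\Omega+\lambda_0).$$
Testing on vectors $(f,0)$ gives the first claim.

Testing on $(f,-1)$ shows that the training and validation versions of $J$, denoted $J_{\rm tr}$ and $J_{\rm val}$, lie between $J/2$ and $3J/2$. The norm $\|f^\lambda\|$ is nonincreasing in $\lambda$. So $\hat f$ has neither a larger norm nor a larger validation error than $f^{\lambda_0}$. For every $g\in\mathcal H$,
$$J[\hat f]\le2J_{\rm val}[\hat f]\le2J_{\rm val}[f^{\lambda_0}]\le3J[f^{\lambda_0}]\le6J_{\rm tr}[f^{\lambda_0}]\le6J_{\rm tr}[g]\le9J[g].\qquad\square$$

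#### A.1.3 Proof of the transfer from bags to distributions

**Lemma 2.** *If $\lambda_0\ge N^{-4}$ and $N$ is large, then every $f\in\mathcal H$ satisfies*
$$\|f\|_\rho^2\le C(1+D)\big(\|f\|_N^2+\lambda_0\|f\|^2\big).$$

*Proof.* For $\gamma=3$ this follows from (7), since $N^{-2}=D\lambda_0$.

Let $K$ be Gaussian. Fix $x$, and write $\|f\|_x^2=\mathbb E[f(\hat\mu)^2|x]$ and $Q=\nabla^2f(\mu_x)$. Let $(v_j,\varphi_j)$ be the nonzero eigenpairs of $\Sigma_x$ in decreasing order, so that $v_j\le1/j$. We split the trace in (6) at $q=\lceil D\rceil$. By (4), the tail satisfies
$$\Big|\sum_{j>q}v_jQ[\varphi_j,\varphi_j]\Big|\le Cq^{-1/2}\|f\|+2\tau|f(\mu_x)|.\tag{8}$$

For the head, put
$$\chi_{nn'}=\sum_{j\le q}\frac{\langle\zeta_n,\varphi_j\rangle\langle\zeta_{n'},\varphi_j\rangle}{v_j},\qquad Y=\sum_{n\ne n'}\chi_{nn'}.$$
The variable $\chi_{12}$ is centred in each argument and has second moment at most $q$. Hence $\mathbb EY^2\le2N^2q$, and
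$$N(N-1)\,|\mathbb E\chi_{12}f(\hat\mu)|=|\mathbb EYf(\hat\mu)|\le\sqrt{2q}\,N\|f\|_x .$$

Let $m=\mu_x+\frac1N\sum_{n\ge3}\zeta_n$. By the centring, we may replace $f(\hat\mu)$ in $\mathbb E\chi_{12}f(\hat\mu)$ by
$$f\big(m+\tfrac{\zeta_1+\zeta_2}N\big)-f\big(m+\tfrac{\zeta_1}N\big)-f\big(m+\tfrac{\zeta_2}N\big)+f(m)=\frac{\nabla^2f(m)[\zeta_1,\zeta_2]}{N^2}+O\Big(\frac{\|f\|}{N^3}\Big).$$
The point $m$ has mean $\mu_x$ and is independent of $\zeta_1,\zeta_2$. By (3), $\|\mathbb E\nabla^2f(m)-Q\|_{\rm op}\le C\|f\|/N$. Also $\mathbb E\chi_{12}Q[\zeta_1,\zeta_2]=\sum_{j\le q}v_jQ[\varphi_j,\varphi_j]$. Therefore
$$\frac1N\Big|\sum_{j\le q}v_jQ[\varphi_j,\varphi_j]\Big|\le C\sqrt q\,\big(\|f\|_x+N^{-2}\|f\|\big).\tag{9}$$

Insert (8) and (9) into (6), and absorb $\tau|f(\mu_x)|/N$ on the left. This gives
$$f(\mu_x)^2\le Cq\big(\|f\|_x^2+N^{-4}\|f\|^2\big)+\frac{C\|f\|^2}{N^2q}.$$
Now use $N^{-4}\le\lambda_0$ and $1/(N^2q)\le D\lambda_0$, and integrate over $x$. $\square$

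#### A.1.4 Proof of the upper bound

Write $y_i=f_{\mathcal H}(\hat\mu_i)+\delta_i+\varepsilon_i$, where $\delta_i=f_{\mathcal H}(\mu_{x_i})-f_{\mathcal H}(\hat\mu_i)$. By (5), $\frac1l\sum\delta_i^2=O_P(1/N)$. Given the distributions and the bags, the $\varepsilon_i$ are independent, centred and bounded.

Decompose $u_\lambda:=f^\lambda-f_{\mathcal H}=B_\lambda+G_\lambda+V_\lambda$, where
$$B_\lambda=-\lambda(\hat T+\lambda)^{-1}f_{\mathcal H},\quad G_\lambda=(\hat T+\lambda)^{-1}\tfrac1l\sum_i\delta_i\Psi(\hat\mu_i),\quad V_\lambda=(\hat T+\lambda)^{-1}\tfrac1l\sum_i\varepsilon_i\Psi(\hat\mu_i).$$
By Lemma 1, uniformly in $\lambda\in\Lambda$,
$$\|B_\lambda\|\le C,\qquad\|G_\lambda\|_N^2+\lambda_0\|G_\lambda\|^2\le2\|(\hat T+\lambda)^{1/2}G_\lambda\|^2\le\tfrac2l\sum_i\delta_i^2=O_P(1/N).\tag{10}$$

For fixed $v\in\mathcal H$, the variable $\langle V_\lambda,v\rangle$ is a weighted sum of the $\varepsilon_i$ whose squared weights total at most $\|v\|^2/(l\lambda_0)$. Recall that $|\Lambda|=O(\log l)=o(l\lambda_0)$. Taking second moments, and then applying Hoeffding's inequality at an independent bag $\hat\mu$, we get
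$$\sum_{\lambda\in\Lambda}\mathbb E\langle V_\lambda,\Gamma_x\rangle^2\le\frac C{N^2},\qquad\sum_{\lambda\in\Lambda}\mathbb E\big[V_\lambda(\hat\mu)^2;\,|V_\lambda(\hat\mu)|>1\big]\le\frac Cl.\tag{11}$$

**A good grid point.** By (5), $T\preceq2T_N+C/N$. With Lemma 1 and the source condition,
$$\|B_\lambda\|_N^2\le4\lambda^2\langle f_{\mathcal H},(T_N+\lambda)^{-1}f_{\mathcal H}\rangle\le C\Big(1+\frac1{N\lambda}\Big)\lambda^c\le C\Big(\lambda^c+\frac1N\Big).$$
Similarly,
$$\|V_\lambda\|_N^2\le4\Big\|(T_N+\lambda)^{-1/2}\tfrac1l\sum_i\varepsilon_i\Psi(\hat\mu_i)\Big\|^2 .$$
The right side has mean at most $\frac4l\operatorname{tr}[T_N(T_N+\lambda)^{-1}]$. Compute this trace in an eigenbasis of $T$. Bound the first $n=\lceil\lambda^{-1/b}\rceil$ diagonal entries by 1, and the others by those of $T_N/\lambda$. By (5), the trace is at most
$$n+\frac2\lambda\Big(\sum_{j>n}t_j+\frac CN\Big)\le C\Big(\lambda^{-1/b}+\frac1{N\lambda}\Big).$$
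Thus, for each deterministic $\lambda\in\Lambda$,
$$\|u_\lambda\|_N^2=O_P(\lambda^c+l^{-1}\lambda^{-1/b}+1/N).$$
The grid contains a point $\lambda_*\asymp l^{-b/(bc+1)}$, and $\|u_{\lambda_*}\|_N^2=O_P(r_0)$.

**The selected grid point.** Let primes denote validation quantities, and put $w_\lambda=u_\lambda-\delta'$ as a vector on the validation sample. Define
$$\omega=\max_{\lambda\in\Lambda}\frac{|\langle\varepsilon',w_\lambda-w_{\lambda_*}\rangle_{\rm val}|}{\|w_\lambda-w_{\lambda_*}\|_{\rm val}},$$
with $0/0=0$. Then $\mathbb E\omega^2\le|\Lambda|/l$. The choice of $\hat\lambda$ implies
$$\|w_{\hat\lambda}\|_{\rm val}^2-\|w_{\lambda_*}\|_{\rm val}^2\le2\omega\big(\|w_{\hat\lambda}\|_{\rm val}+\|w_{\lambda_*}\|_{\rm val}\big).$$
So $\|w_{\hat\lambda}\|_{\rm val}\le\|w_{\lambda_*}\|_{\rm val}+2\omega$, and hence $\|u_{\hat\lambda}\|_{\rm val}^2=O_P(r_0)$.

Let $\Theta=(1+\max_\lambda\|B_\lambda+G_\lambda\|_\infty)^2$. By (10), $\Theta=O_P(1+1/(N\lambda_0))$. Pointwise,
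$$u_\lambda^2\le\min(u_\lambda^2,\Theta)+\Theta V_\lambda^2\mathbf 1\{|V_\lambda|>1\}.$$
Given the training data, the variance of $\min(u_\lambda(\hat\mu)^2,\Theta)$ is at most $\Theta$ times its mean. Chebyshev's inequality, a union bound over $\Lambda$, and (11) give
$$\|u_{\hat\lambda}\|_N^2\le2\|u_{\hat\lambda}\|_{\rm val}^2+O_P(\Theta|\Lambda|/l)=O_P(r_0).\tag{12}$$
Together with (5), this proves the first claim of Consequence 2.

**True embeddings.** Apply Lemma 2 to $G_{\hat\lambda}$, and (7) to $B_{\hat\lambda}+V_{\hat\lambda}=u_{\hat\lambda}-G_{\hat\lambda}$. By (10)–(12),
$$\mathcal E[\hat f]-\mathcal E[f_{\mathcal H}]=\|u_{\hat\lambda}\|_\rho^2=O_P(r_0+D/N).\qquad\square$$

#### A.1.5 Proof of the lower bounds $l^{-bc/(bc+1)}$ and $1/N$

We identify points of $\mathcal X$ with their feature vectors. In (L) there are orthonormal points $e_1,e_2,\dots$ and $e_0',e_1',\dots$. We assume for now that such points also exist in (T), and remove this assumption in Section A.1.7. Write $\mu[n]=\langle\mu,e_n\rangle$.

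**Membership of the class.** Let $\mathcal B$ draw the Dirac measure at $e_n$ with probability $p_n\propto n^{-b}$. The $K$-Gram matrix of these points is
$$\kappa(2)\mathbf 1\mathbf 1^\top+(\kappa(0)-\kappa(2))I.\tag{13}$$
The operator $T$ associated with $\mathcal B$ therefore has eigenvalues of order $n^{-b}$.

All our problems have input law $\frac12\mathcal B+\frac12\mathcal T$, where the eigenvalues associated with $\mathcal T$ are at most $Cn^{-b}$. Weyl's inequalities then give $t_n\asymp n^{-b}$.

For $f=\sum_nw_n\Psi(e_n)$, the Cauchy–Schwarz and Hölder inequalities give
$$\|T^{-1/2}f\|^2\le\sum_n\frac{2w_n^2}{p_n},\qquad\|T^{-(c-1)/2}f\|\le\|f\|^{2-c}\|T^{-1/2}f\|^{c-1}.\tag{14}$$
Put $h_j=\Psi(e_{2j-1})-\Psi(e_{2j})$. These functions are orthogonal, and $h_j(\mu)=0$ whenever $\mu[2j-1]=\mu[2j]$. Below, $\vartheta>0$ is a sufficiently small constant.

**The first term.** This is the classical argument. Take $\mathcal T=\mathcal B$, $n=\lceil l^{1/(bc+1)}\rceil$ and $w^2=\vartheta^2n^{-1-b(c-1)}$. Use labels $\pm1$ with mean $w\sum_{j=n+1}^{2n}\upsilon_jh_j$, where $\upsilon_j=\pm1$. By (14), these problems lie in $\mathcal P(b,c)$.

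Flipping one sign changes the law of the data by at most $Clw^2n^{-b}\le C\vartheta^2$ in Kullback–Leibler divergence, hence by at most $1/10$ in total variation. By Assouad's lemma [15, Theorem 2.12], every estimator of the signs makes at least $0.45n$ errors in expectation for some $\upsilon$. It then makes at least $n/10$ errors with probability above $1/3$.

Estimate $\upsilon_j$ by the sign of $\hat f(e_{2j-1})$. Each error costs $w^2n^{-b}/C$ in excess risk, for a total of $n^{-bc}/C$.

**Two tools.** Until Section A.1.8, let $f_{\mathcal H}=\vartheta h_1$ and $y=f_{\mathcal H}(\mu_x)$. The source condition holds by (14). Fix a compact interval $I\subset(0,\infty)$ with $\nu(I)>0$, and put
$$g_0(\mu)=\vartheta'(\mu[1]-\mu[2])^3\int_Ie^{-\tau\|\mu\|^2}d\nu(\tau).\tag{15}$$
Choose $\vartheta'$ so that $g_0(e_1)=f_{\mathcal H}(e_1)$. Then $g_0$ fits all bags from $\mathcal B$ exactly, and $\|g_0\|\le C$ by (2).

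Next, suppose that a random vector $S$ of fixed dimension converges in law to a fixed nondegenerate Gaussian. For large $N$, every polynomial $P$ of degree at most 3 satisfies
$$\max|\text{coefficients of }P|\le C\,\mathbb E[P(S)^2;|S|\le1]^{1/2}.\tag{16}$$
Indeed, the Gram matrices of the monomials converge to a positive definite matrix.

**The second term.** For a small constant $\varrho$, let $\mathcal T$ be uniform on the two distributions that give $e_1,e_2$ the masses $\frac12\pm\sigma\varrho/\sqrt N$, with $\sigma\in\{0,1\}$. Their labels are $0$ and $\Delta\asymp\vartheta\varrho/\sqrt N$.

If $\lambda_0\le\Delta^2/C$, then $J[g_0]\le\Delta^2$ for large $N$. On the event of Lemma 1, $J[\hat f]\le9\Delta^2$. In particular $\|\hat f\|\le3\Delta N^2$. By (3), the function
$$F(S)=\hat f\Big(\frac{e_1+e_2}2+\frac{S(e_1-e_2)}{\sqrt N}\Big)$$
is within $C\Delta S^4$ of its cubic Taylor polynomial. Applying (16) to the bags with $\sigma=0$ bounds the coefficients of this polynomial by $C\Delta$, with $C$ independent of $\varrho$. Hence
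$$|F(\varrho)-F(0)|\le C\varrho\Delta\le\Delta/2.$$
One of the two predictions is therefore wrong by at least $\Delta/4$, and the excess risk is at least $1/(CN)$.

If instead $\lambda_0>\Delta^2/C$, then $1/N\le C\lambda_0\le Cl^{-bc/(bc+1)}$, and the first term suffices. $\square$

#### A.1.6 Proof that fitting the spread forces extrapolation

Fix $L\ge1$. Given an integer $d\ge L^2$, put $\eta=L/\sqrt d\le1$. The law $\mathcal T$ first picks a class $\sigma\in\{0,1\}$ uniformly.

**Construction in (L).** Let $s\le1/(2\sqrt N)$, $m_0=(e_1+e_2)/4$ and $U=\operatorname{span}(e_1',\dots,e_d')$. Class $\sigma$ consists of a single distribution, the law of
$$m_0+s\sqrt N\Big(\varsigma\,\frac{e_1-e_2}{\sqrt2}+\sqrt{1+\sigma\eta}\;\omega\Big).$$
Here $\varsigma=\pm1$ has mean $\sigma/\sqrt N$, and $\omega$ is independent and uniform on $\{\pm e_1',\dots,\pm e_d'\}$. All these points lie in the unit ball. For a bag, put
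$$S=\frac1{\sqrt N}\sum_n\varsigma_n,\qquad WS=S\,\frac{e_1-e_2}{\sqrt2},\qquad\xi=\frac1{\sqrt N}\sum_n\omega_n,\qquad Z=\sqrt{1+\sigma\eta}\,\xi.$$

**Construction in (T).** Let $s=N^{-1/2}$, let $d\le N$ with $d+1$ a power of two, and set $\varrho^2=2\eta d/N$. Note that $\varrho\to0$. Draw $\chi$ uniformly from the $d$ nonconstant Walsh functions on $\{0,\dots,d\}$ and their negatives. The distribution $x$ gives mass $\frac14\pm\sigma s$ to $e_1,e_2$, and mass $q_i/2$ to $e_i'$, where
$$q_i=\frac{1+\sigma\varrho\chi(i)}{d+1},\qquad0\le i\le d.$$
Let $\bar e$ be the average of $e_0',\dots,e_d'$. Put $m_0=(e_1+e_2)/4+\bar e/2$ and $U=\operatorname{span}\{e_i'-\bar e\}$.

Suppose a bag contains $n_j$ copies of $e_j$ for $j=1,2$, and $m=N-n_1-n_2$ other points $\bar e+\zeta_n$. Put
$$S_j=\frac{n_j-N/4}{\sqrt N},\qquad WS=\sum_{j=1}^2S_j(e_j-\bar e),\qquad Z=\frac1{\sqrt N}\sum_{n\le m}\zeta_n .$$
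After averaging over $\chi$, we have
$$\mathbb E\zeta_1=0,\qquad\mathbb E\,\zeta_1\otimes\zeta_1=\frac{\Pi_U}{d+1},\qquad\mathbb E[\zeta_2|\zeta_1]=\frac{\sigma\varrho^2}d\zeta_1,\qquad\mathbb E\,\zeta_1\otimes\zeta_2\otimes\zeta_3=0,$$
where $\Pi_U$ is the orthogonal projection on $U$. Consequently, given $S$, the vector $Z$ is centred and
$$\mathbb E_\sigma[Z\otimes Z|S]=\frac{m(1+\sigma\eta_S)}{N(d+1)}\Pi_U,\qquad\eta_S=\frac{2(m-1)}N\eta.\tag{17}$$
Moreover, every trilinear form $Q$ of norm 1 satisfies
$$|\mathbb E_\sigma[Q(Z,Z,Z)|S]|\le N^{-3/2}(m+3m^2\varrho^2/d)\le Cs.\tag{18}$$

**Common properties.** In both constructions, class 0 has embedding $m_0$ and label 0. All distributions in class 1 have the same label $\Delta\asymp\vartheta s$. Bags have the form
$$\hat\mu=m_0+s(WS+Z),\qquad Z\in U,\quad WS\perp U.$$

The vectors $S$ and $Z$ have bounded eighth moments: given $x$, they are normalized sums of independent bounded vectors and have bounded means. Under class 0, $S$ has a nondegenerate Gaussian limit. On $\{|S|\le1\}$, the binomial or multinomial likelihood ratio of $S$ under class 1 to class 0 is at least $1/C$.

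Finally, with $w=1$ in (L) and $w=d/(2d+2)$ in (T),
$$\mathbb E_\sigma\big(\|Z\|^2-w(1+\sigma\eta)\big)^2\le C/d.\tag{19}$$
In (L), this holds because $\mathbb E\|\xi\|^2=1$ and $\operatorname{Var}\|\xi\|^2\le2/d$. In (T), condition on $m$ and $\chi$. Then $N\|Z\|^2$ is a constant plus the number of ordered colliding pairs, so its variance is at most
$$2m^2\sum_iq_i^2+4m^3\varrho^2/d^2\le CN^2/d.$$
The conditional mean of $\|Z\|^2$ does not depend on $\chi$. By (17), it differs from $w(1+\sigma\eta)$ by $O(N^{-1/2})$ in $L^2$. Since $d\le N$, (19) follows.

Put $A=\Delta/\eta\ge\Delta$, and let $\mathcal E_N^{\mathcal T}$ be the risk on bags from $\mathcal T$.

**Lemma 3.** *Fix $L$ and $\vartheta$. Suppose that $d=O(s^{-2})$ and $\lambda_0d^{\gamma-2}\le s^4$. There are $C,\epsilon_0>0$, depending only on $K$, such that for large $N$:*

1. *Some $g_1\in\mathcal H$ vanishes on $\{\mu[1]\mu[2]=0\}$ and satisfies $\mathcal E_N^{\mathcal T}[g_1]+\lambda_0\|g_1\|^2\le C\Delta^2/L^2$.*
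2. *Suppose that $\mathcal E_N^{\mathcal T}[f]\le\epsilon_0^2\Delta^2$. Suppose also that $s^4\|f\|\le\epsilon_0A$ in (L), or $s^4\|f\|\le\epsilon_0\Delta$ in (T). Then $f(m_0)\le-A/2$, and the mean of $f$ over class 0 bags of size $2N$ is at most $-A/4$.*

*Proof of 1.* Write $z=\mu-m_0$ and
$$P(z)=A\Big(\frac{\|\Pi_Uz\|^2}{s^2w}-1\Big).$$
By (19), $P$ predicts the label from the bag with $L^2$ error at most $CA/\sqrt d=C\Delta/L$.

For Gaussian $K$, take
$$g_1=16\mu[1]\mu[2]\,P(z)\,e^{-\tau\|z\|^2}.$$
By (2), $\|g_1\|^2\le CA^2s^{-4}d$.

Otherwise $\nu$ is not a point mass. So there is a bounded function $\psi$, compactly supported in $(0,\infty)$, with $\int\psi\,d\nu=0$ and $\int\tau\psi\,d\nu=-1$. Let $\Pi_W$ be the projection on the range of $W$, and take
$$g_1=16\mu[1]\mu[2]\,\frac A{s^2w}\int\psi(\tau)\big(1+\tau s^2w+\tau\|\Pi_Wz\|^2\big)e^{-\tau\|z\|^2}d\nu .$$
The polynomial factors involve at most four coordinates, so (2) gives $\|g_1\|^2\le CA^2s^{-4}$. On bags, expanding the exponential gives
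$$g_1=16\mu[1]\mu[2]\Big(P(z)+O\big(As^{-2}(\|z\|^4+s^4)\big)\Big).$$
The remainder has $L^2$ norm $O(As^2)=o(\Delta)$.

In both cases, the factor multiplying $P$ is bounded on bags and equals $1+O(\|z\|)$. Hence $\mathcal E_N^{\mathcal T}[g_1]\le C\Delta^2/L^2$ for large $N$. Also
$$\lambda_0\|g_1\|^2\le C\lambda_0\Delta^2L^{-2}s^{-4}d^{\gamma-2}\le C\Delta^2/L^2.$$

*Proof of 2.* Let $F_\sigma(S)=\mathbb E_\sigma[f(\hat\mu)|S]$ and $m_S=m_0+sWS$. In (L), set $\eta_S=\eta$. We claim that for $|S|\le1$,
$$f(m_S)=F_0-\frac{F_1-F_0}{\eta_S}+O(\epsilon_0A).\tag{20}$$

In (L), let $\varphi(t)=\mathbb E_\xi f(m_S+st\xi)$. This function is even, and $\|\varphi^{(4)}\|_\infty\le Cs^4\|f\|$. For an even function,
$$\frac d{dv}\varphi(\sqrt v)=\frac12\int_0^1\varphi''(t\sqrt v)\,dt.$$
Applying this identity twice bounds the second derivative of $v\mapsto\varphi(\sqrt v)$ by $Cs^4\|f\|$. Its values at $0$, $1$ and $1+\eta$ are $f(m_S)$, $F_0$ and $F_1$. Linear extrapolation gives (20).

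In (T), Taylor's formula with (17) and (18) gives
$$F_\sigma=f(m_S)+(1+\sigma\eta_S)\,\frac{s^2m}{2N(d+1)}\operatorname{tr}\big(\nabla^2f(m_S)\Pi_U\big)+O(s^4\|f\|).$$
Eliminate the trace between $\sigma=0$ and $\sigma=1$. Since $\eta_S=\eta(1+O(s))$, the error is $O(s^4\|f\|/\eta)=O(\epsilon_0A)$. This proves (20).

By Jensen's inequality and the likelihood ratio bound, $F_0$ and $F_1-\Delta$ have norm at most $C\epsilon_0\Delta$ in $L^2$ of the class 0 law of $S$, restricted to $\{|S|\le1\}$. By (20), $f(m_S)+A$ has norm at most $C\epsilon_0A$ in that space. On $\{|S|\le1\}$ this function is within $C\epsilon_0A$ of its cubic Taylor polynomial. Hence (16) gives
$$|f(m_0)+A|\le C\epsilon_0A.$$

Finally, apply (6) to class 0 with bag sizes $N$ and $2N$. The remainder is $O(s^4\|f\|)$ in both constructions; in (L), the third-order term vanishes by symmetry. The mean of $f$ at size $2N$ is therefore
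$$\tfrac12f(m_0)+\tfrac12\mathbb E_0f(\hat\mu)+O(s^4\|f\|)=-A/2+O(\epsilon_0A).$$
Both claims follow for small $\epsilon_0$. $\square$

#### A.1.7 Proof of the lower bound $D/N$

Let $L$ be a large constant. If $D\le64L^2$, the lower bound $1/(CN)$ suffices. Otherwise, let $d$ be the largest number of the form $2^j-1$ not exceeding $D/16$, so that $d\ge D/64\ge L^2$. Take $s=1/(2\sqrt N)$ in (L). The hypotheses of Lemma 3 hold.

In (L), $\mathcal T$ has two atoms, so the eigenvalue condition holds. In (T), the class 1 embeddings are a common centre plus $\pm\sqrt v$ times $d$ orthonormal vectors, with $v\le\eta/N$. Their Gram matrix has $\kappa(0)$ on the diagonal, $\kappa(4v)$ at antipodal pairs, and $\kappa(2v)$ elsewhere. Apart from two eigenvalues, $\mathcal T$ thus contributes at most $2d$ eigenvalues, each at most $Cv/d$. The eigenvalue condition follows from
$$(2d)^b\,v/d\le CL\,d^{\,b-3/2}/N\to0.$$
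This is the only use of $b<5/2$.

The function $g_0$ of (15) is $O(s^3)$ in $L^2$ on bags from $\mathcal T$. The function $g_1$ vanishes on bags from $\mathcal B$. Since $\lambda_0\le s^4$, we have $J[g_0+g_1]\le C\Delta^2/L^2$ for large $N$.

On the event of Lemma 1, using $\lambda_0\ge N^{-4}\ge s^8$, we obtain
$$\mathcal E_N^{\mathcal T}[\hat f]\le C\Delta^2/L^2,\qquad s^4\|\hat f\|\le C\Delta/L.$$
For $L$ large enough, part 2 of Lemma 3 applies. Class 0 has probability $1/4$, so both $\mathcal E[\hat f]$ and $\mathcal E_{2N}[\hat f]$ are at least
$$\frac{A^2}{64}=\frac{\Delta^2d}{64L^2}\ge\frac D{CN}.$$
Here $\mathcal E[f_{\mathcal H}]=0$. Choosing, for each $N$, the example for the largest of the three terms proves the lower bound $r/C$.

**Removing exact orthogonality in (T).** Fix $N$ and all other parameters. Since $k$ vanishes at infinity, for any $\iota>0$ there is a sequence of points with $\sum_{i\ne j}|k(u_i,u_j)|\le\iota$. Their features are isometric to the columns of $G^{1/2}$, where $G$ is their Gram matrix and $\|G^{1/2}-I\|\le\iota$. Use these points in the constructions and in the definition of the $h_j$.

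Every true or empirical embedding moves by at most $\iota$. By (3), the conditional means of the labels, $J$, and the risks converge to their previous values as $\iota\to0$, uniformly on bounded subsets of $\mathcal H$. This suffices because $\|\hat f\|^2\le1/\lambda_0$.

The matrix (13) changes by $O(\iota)$ in operator norm, the finitely many additional eigenvalues vary continuously, and (14) remains exact. For small enough $\iota$, all three lower bounds therefore persist with slightly worse constants. $\square$

#### A.1.8 Proof of Theorem 2

We use a gliding hump construction. Stage $j$ is a copy $\mathcal T_j$ of the example in (L), built on the pair $e_{2j-1},e_{2j}$ and on fresh vectors $e_i'$. Let $\mathcal T$ give weight $\pi_j\le2^{-j}$ to $\mathcal T_j$, and the remaining weight to the Dirac measure at 0. Put
$$f_{\mathcal H}=\vartheta\sum_j2^{-j}h_j,\qquad y=f_{\mathcal H}(\mu_x).$$
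Each stage has two atoms, so the eigenvalues associated with $\mathcal T$ decay at least geometrically. By (14), the problem lies in $\mathcal P(b,c)$ however the stages are chosen.

Let $g_0$ now be the sum of the functions (15) over all pairs, with weights $2^{-j}$. It fits $\mathcal B$ exactly. On stage $j$, only the $j$th terms of $f_{\mathcal H}$ and $g_0$ are nonzero.

**Fitting earlier stages.** Fix an integer $q\ge a$. Once stage $i$ is built, its points span a finite-dimensional space $H_i$. Consider a function
$$w_i(\mu)=\mu[2i-1]\,\mu[2i]\int_IP_\tau(\Pi_{H_i}\mu)\,e^{-\tau\|\mu\|^2}d\nu(\tau).$$
The prefactor is nonzero at both embeddings of stage $i$. Hermite interpolation therefore provides polynomials $P_\tau$, of bounded degree and continuous in $\tau$, with the following property. At both embeddings, $g_0+w_i$ equals the label, and its derivatives of orders $1,\dots,q$ along $H_i$ vanish.

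By (2), $w_i\in\mathcal H$. It vanishes on the bags of every other component. At bag size $N$, the risk of $g_0+w_i$ on stage $i$ is $O(N^{-q-1})$. This is $o(\lambda_0)$, because $\lambda_0\ge1/l\ge N^{-a}$.

**Building stage $j$.** Suppose that the earlier stages and $\pi_j$ are fixed. Choose $L$ large, then $M$ large, and then $N=N_j$ large along a subsequence with $\lambda_0N^\gamma\to0$. Define $s$ and $d$ by
$$\lambda_0=s^{2\gamma}M^{2-\gamma},\qquad d=\lfloor Ms^{-2}\rfloor .$$
Then $s^2N\to0$ and $\lambda_0d^{\gamma-2}\le s^4$, so Lemma 3 applies. Moreover, $A\asymp\vartheta2^{-j}\sqrt M/L$, so the choice of $M$ can ensure $\pi_jA^2\ge64j$.

Put $g=g_0+\sum_{i<j}w_i+g_1$, with $g_1$ from Lemma 3. For large $N$, the penalty and all components other than the later stages contribute at most $C\Delta^2/L^2$ to $J[g]$. The function $g$ and the labels are bounded. We may therefore require the later weights to be so small that those stages contribute at most $\Delta^2/L^2$, whatever they are. Each weight is subject to only finitely many such requirements.

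On the event of Lemma 1 at $N=N_j$,
$$\mathcal E_N^{\mathcal T_j}[\hat f]\le\frac{C\Delta^2}{\pi_jL^2},\qquad s^4\|\hat f\|\le\frac{C\Delta s^4}{\sqrt{\lambda_0}}=O(s^{5-\gamma}).$$
The first quantity is at most $\epsilon_0^2\Delta^2$ by the choice of $L$. The second is at most $\epsilon_0A$ by the choice of $N_j$. Part 2 of Lemma 3 now gives
$$\min\big(\mathcal E[\hat f],\,\mathcal E_{2N_j}[\hat f]\big)\ge\pi_jA^2/64\ge j.$$
The probability of this event tends to 1 as $j\to\infty$. This proves Theorem 2 and completes the proof of Consequence 2. $\square$
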